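\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Which Strictly Proper Scoring Rules Make Active Learning Converge under Continuous Priors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Du and Buntine proved that greedy Bayesian active learning (AL) with a strictly proper score finds the true parameter, provided that the prior gives this parameter positive probability.
We replace this assumption by a sharp inequality, $\alpha<\tau(2+\beta)$.
Here $\alpha$ is the dimension of the prior at the truth, $\beta$ is its dimension where it is most concentrated, and $\tau\le1$ measures how evenly the score is curved.
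Under this inequality the posterior error after $n$ labels is almost surely at most $n^{-(\tau(2+\beta)-\alpha)/4+o(1)}$.
The threshold is optimal for every $\tau$. The exponent is optimal for $\tau=1$, which covers mutual information, the Brier score and the log score.
We also characterise the smooth scores that converge at every parameter of every regular model: they are exactly those whose convex generator has a positive definite Hessian throughout the open simplex.
Strict propriety alone is therefore not enough once the prior is continuous.
\end{abstract}

\section{Introduction}

A Bayesian active learner uses its posterior to decide which label to request. If the posterior is wrong, the learner may never request the label that would correct it. A convergence theorem has to rule this out.

Tan, Du and Buntine \cite{tan21,tan24} gave such a theorem for the Bayesian Estimate of Mean Proper Scores (BEMPS), which requests the label with the largest expected improvement in a strictly proper score. Their theorem also covers Bayesian AL by disagreement (BALD) \cite{houlsby}. It concerns finitely many inputs and classes, and it assumes that the prior has an atom at the true parameter. Continuous priors have no atoms. The theorem also gives no rate, and it makes no distinction between scores.

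Our first contribution is a convergence theorem at a prescribed true parameter, with an almost sure rate, that does not need an atom. The main new ingredient is an inequality showing that the input chosen by BEMPS must itself be uncertain, to a degree set by the curvature of the score. Our second contribution is a necessary and sufficient condition on a smooth score for convergence at every parameter of every regular model. The Brier and log scores meet it, and they attain the parametric exponent. The strictly proper binary score generated by $(p-\frac12)^4$ does not. Our third contribution is a family of models showing that the threshold in the convergence theorem cannot be raised, and that its exponent is exact for the usual acquisition functions.

\section{Related work}

The closest result is Theorem~1 of \cite{tan21}, proved in detail in \cite{tan24} by adapting the analysis of Zhao et al.\ \cite{zhao}. From that proof we take the idea of bounding an acquisition value from below by the effect of a label on the prediction at its own input.

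For information maximisation with continuous priors, Paninski \cite{paninski} stated consistency and asymptotic normality. Kujala \cite{kujala} noted that those proofs are incomplete, and proved strong consistency for prior-almost every parameter. Bect et al.\ \cite{bect} proved consistency of greedy uncertainty reduction when the truth is drawn from a Gaussian process prior. Results of this kind do not decide what happens at a given parameter of prior probability zero. Kujala's Lemmas~2.1 and~2.9 bound the information gain by Pinsker's inequality and by discretisation, and we use both devices.

Consistency at a fixed parameter is known for rules that optimise Fisher information at a point estimate, under suitable identifiability conditions \cite{freise,li}. Mussmann \cite{mussmann} bounds the approximation ratio of myopic Bayesian AL in linear regression. These works concern other rules or other models.

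Passing from Bayesian to frequentist statements through the prior mass near the truth is classical \cite{schwartz}, and our change of measure is close in spirit to Kleijn's \cite{kleijn}. Our counterexamples use the well-known preference of the marginal likelihood for explanations of low dimension \cite{watanabe}. Ratcliff \cite{ratcliff} reports experiments in which a planner keeps refining a wrong model that took an early lead. To our knowledge, no earlier work relates such failures to the curvature of the score.

\section{Convergence without an atom at the truth}

We use the setting of \cite{tan21}. There are $K$ classes and a finite input set $X$, with input probabilities $P(x)>0$. The model is fully conditional and identifiable, so we identify a parameter with its table of label probabilities $\theta(y|x)$. The prior $\pi$ is any Borel probability measure on tables. Given $\theta$, each query returns a fresh independent label, and inputs may be queried repeatedly. A model is \emph{positive} if all entries of its tables are at least some $\kappa>0$. All vector and table norms $|\cdot|$ are Euclidean.

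Given labelled data $L$, let $q$ be the posterior mean table, and let $q^{x,y}$ be that table after also observing $(x,y)$. A strictly proper score has a strictly convex generator $G$ with subgradient $dG$, and its regret is $B(p,p')=G(p)-G(p')-dG(p')\cdot(p-p')$ \cite{gneiting}. The BEMPS acquisition function is
\begin{equation}\label{eq:acq}
\Delta(x)=\sum_{x'}P(x')\Big[\sum_y q(y|x)\,G\big(q^{x,y}(\cdot|x')\big)-G\big(q(\cdot|x')\big)\Big].
\end{equation}
Each bracket is non-negative by Jensen's inequality. CoreMSE uses $G(p)=|p|^2-1$ and CoreLog uses negative entropy. For BALD, $\Delta(x)$ is the posterior mutual information $I_x$ between $\theta$ and a label at $x$. The learner queries a maximiser of $\Delta$, with ties broken by any fixed rule. We write $\Delta^*=\max_x\Delta(x)$, and $L_n$ for the data after $n$ queries.

The posterior variances and the error about a parameter $\theta$ are
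\[
V_x=\E\big[\,|\theta(\cdot|x)-q(\cdot|x)|^2\,\big|\,L\big],\qquad V=\sum_xV_x,\qquad
r_n(\theta)=\Big(\int|\theta'-\theta|^2\,\pi(d\theta'|L_n)\Big)^{1/2}.
\]
The true parameter is $\theta_r$, and $r_n=r_n(\theta_r)$. If $r_n\to0$, the posterior converges weakly to the point mass at $\theta_r$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Curvature of the Score and Dimensions of the Prior}

For $1\le s\le2\le k$, say that a score has \emph{type} $(s,k)$ if on each compact subset of the open simplex
\[
c\,|p-p'|^k\le B(p,p')\le C\,|p-p'|^s .
\]
A $C^2$ generator with positive definite Hessian has type $(2,2)$. Hessians are always taken along the simplex. The generator $G_k(p)=\sum_y|p_y-1/K|^k$ has type $(2,k)$, and $G_2$ gives CoreMSE.

Equation~\eqref{eq:acq} rewards a query for its effect on all inputs, so BEMPS could conceivably keep choosing an input whose own label distribution is already known very accurately. The next lemma limits this. Proofs for this subsection are in Appendix~A.

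\begin{lemma}[Uncertainty of the chosen input]\label{lem:chosen}
In a positive model, let $x$ be the input chosen by BEMPS with a score of type $(s,k)$. Then
\[
cV^k\le\Delta^*\le CV_x^s,\qquad\text{and hence}\qquad V\le CV_x^{s/k}.
\]
For BALD in a positive model, $V\le CV_x$. The constants depend only on $G,\kappa,K$ and $P$.
\end{lemma}

We assign the \emph{index} $\tau=s/k$ to BEMPS with a score of type $(s,k)$ in a positive model. We assign $\tau=1$ to BALD, CoreMSE and CoreLog in every model, positive or not.

The prior enters through two numbers. With the convention $0/0=0$, put
\[
\mathcal N(\epsilon)=\Big\{\theta:\sum_{x,y}\frac{(\theta_r(y|x)-\theta(y|x))^2}{\theta(y|x)}\le\epsilon^2\Big\},
\]
\[
\alpha=\limsup_{\epsilon\to0}\frac{\log\pi(\mathcal N(\epsilon))}{\log\epsilon},\qquad
\beta=\liminf_{\epsilon\to0}\frac{\log\sup_{f}\pi(|\theta-f|\le\epsilon)}{\log\epsilon},
\]
where $f$ ranges over all tables. The set $\mathcal N(\epsilon)$ lies in the ball of radius $\epsilon$ about $\theta_r$, so $0\le\beta\le\alpha$. If $\theta_r$ has no zero entry, using that ball in place of $\mathcal N(\epsilon)$ gives the same $\alpha$. The number $\beta$ is always finite.

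\begin{theorem}[Convergence of active learning without an atom]\label{thm:main}
Suppose the acquisition function has index $\tau$ and $\alpha<\tau(2+\beta)$. Then, almost surely under $\theta_r$,
\[
r_n\le n^{-\gamma_*+o(1)},\qquad\text{where}\quad\gamma_*=\frac{\tau(2+\beta)-\alpha}{4},
\]
and the acquisition value of every input tends to zero.
\end{theorem}

An atom at $\theta_r$ gives $\alpha=\beta=0$. Thus, under the hypotheses of \cite{tan21}, BALD, CoreMSE and CoreLog converge at rate $n^{-1/2+o(1)}$. These three rules converge more generally whenever $\alpha-\beta<2$, however large $\alpha$ is.

\subsection{Scoring Rules That Converge Everywhere}

Call a positive model \emph{regular} if its tables are a bi-Lipschitz image of a finite union of disjoint closed cubes in $\mathbb R^d$, and the prior has a density on these cubes that is bounded above and away from zero. Several cubes allow a choice between submodels of equal dimension. In a regular model, $\alpha=\beta=d$ at every parameter.

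\begin{theorem}[Characterisation of convergent scores]\label{thm:char}
Fix $K\ge2$. Let $G$ be strictly convex, and $C^3$ on the open simplex. For BEMPS the following are equivalent.
\begin{enumerate}
\item[(a)] At every $\theta_r$ of every regular model, $r_n\to0$ almost surely.
\item[(b)] The Hessian of $G$ is positive definite at every point of the open simplex.
\item[(c)] At every $\theta_r$ of every regular model, $r_n\le n^{-1/2+o(1)}$ almost surely.
\end{enumerate}
If (b) fails, then for each $\epsilon>0$ there are a regular model and a parameter $\theta_r$ such that, with probability at least $1-\epsilon$, the posterior mass of a fixed neighbourhood of $\theta_r$ tends to zero.
\end{theorem}

A single degenerate direction at a single point is therefore enough to cause failure. The next theorem shows that the quantitative trade-off in Theorem~\ref{thm:main} is also correct.

\begin{theorem}[Sharpness]\label{thm:sharp}
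Let $K=4$, and let $0<\beta\le\alpha<\infty$ be given.
\begin{enumerate}
\item[(a)] Let $k\ge2$, $\tau=2/k$, $\alpha>\tau(2+\beta)$ and $\epsilon>0$. For BEMPS with $G_k$ there is a positive model with dimensions $\alpha,\beta$ in which, with probability at least $1-\epsilon$, the posterior mass of a fixed neighbourhood of $\theta_r$ tends to zero. For $k=2$ this also holds for BALD and every score of type $(2,2)$.
\item[(b)] Let $\beta<\alpha<\beta+2$. For BALD and every score of type $(2,2)$ there is a positive model with dimensions $\alpha,\beta$ in which, almost surely, $r_n\ge n^{-(2+\beta-\alpha)/4-o(1)}$ along a deterministic subsequence.
\end{enumerate}
\end{theorem}

\section{Counterexamples}

We describe the three models behind Theorems~\ref{thm:char} and~\ref{thm:sharp}, and analyse them in Appendix~B. Each prior mixes a \emph{true component}, which contains $\theta_r$, with one or more \emph{decoys}. A decoy can match the truth at every input but one, called $x_*$. The marginal likelihood favours the decoy so quickly that querying $x_*$ looks less useful than refining the decoy. In all three models $P$ is uniform, and the listed coordinates are independent within each component.

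\paragraph{Model A (a regular model).}
Suppose $\partial_\omega^2G(z)=0$, where $z$ is interior and $\omega\ne0$ has zero sum. By strict convexity, the line $z+\mathbb R\omega$ has an interior point $z_0$ with $\partial^2_\omega G(z_0)>0$. Let $f_1,f_2,f_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. A \emph{block} has inputs $a_1,a_2,a_3,b$ and a parameter $u$ uniform on $[-\epsilon_0,\epsilon_0]^3$, with $\epsilon_0$ small. The model has 21 blocks and one further input $x_*$:
\[
\begin{array}{l|cccc}
&a_i&b&x_*&\text{prior weight}\\\hline
\text{decoy}&z_0+\big(f_i\cdot(u_1,u_2)\big)\omega&z+u_3\omega&z&1-\delta\\
\text{true component}&z_0+u_i\omega&z&z_0&\delta
\end{array}
\]
The truth is the centre of the true component. The two components are disjoint injective affine images of a 63-dimensional cube, so the model is regular.

\paragraph{Model B (the threshold).}
Write $\langle g,h\rangle=(\frac14+g,\frac14-g,\frac14+h,\frac14-h)$. The likelihood of this distribution factorises in $g$ and $h$. For $0<\lambda\le1$, let $\mu_\lambda$ have density proportional to $|u|^{\lambda-1}$ on $[-\frac1{16},\frac1{16}]$. Choose an integer $m\ge\alpha$, and $\eta\in(0,\beta)$ with $\alpha-\eta>\tau(2+\beta)$. For $i\le m$, the label distributions are
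\[
a_i:\ \langle\tfrac18+\xi_i,u_i\rangle,\qquad b_i:\ \langle0,v_i\rangle,\qquad x_*:\ \langle0,t\rangle,
\]
and the prior is
\[
\begin{array}{l|ccccc}
&\xi_i&u_i&v_i&t&\text{prior weight}\\\hline
\text{decoy}&\mu_{\eta/m}&0&\mu_{(\beta-\eta)/m}&0&1-\delta\\
\text{true component}&\mu_{\eta/m}&\mu_{(\alpha-\eta)/m}&0&1/16&\delta
\end{array}
\]
The truth has $\xi=u=v=0$ and $t=1/16$. Among intervals of radius $\epsilon$, the one centred at zero has the largest $\mu_\lambda$-mass, of order $\epsilon^\lambda$. The dimensions of the model are therefore $\alpha$ and $\beta$.

\paragraph{Model C (the rate).}
Take an integer $m\ge\alpha$. Input $a_i$, for $i\le m$, has distribution $\langle0,u_i\rangle$, and $x_*$ has distribution $\langle0,t\rangle$. With $\gamma_*=(2+\beta-\alpha)/4$, put
\[
n_0=4,\qquad n_j=2^{n_{j-1}},\qquad t_j=\tfrac1{16}\,n_j^{-\gamma_*}e^{-\sqrt{\log n_j}}.
\]
The true component has $u_i\sim\mu_{\alpha/m}$, $t=0$ and unnormalised weight 1. Decoy $j\ge1$ has $u_i\sim\mu_{\beta/m}$, $t=t_j$ and unnormalised weight $1/n_{j-1}$. The truth is $u=0$, $t=0$.

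\section{Conclusion}

The atom assumed in \cite{tan21} can be replaced by the sharp condition $\alpha<\tau(2+\beta)$, which also yields a rate. Without an atom the choice of score matters. Among smooth scores, exactly those with non-degenerate curvature converge everywhere in regular models, which supports the use of CoreMSE and CoreLog.

Some cases remain open. We do not settle equality in the threshold, or the optimal exponent when $\tau<1$. Model~A has two components, and we have not shown that condition (b) of Theorem~\ref{thm:char} remains necessary for connected models. For scores other than Brier and log we assume a positive model and a finite type, so outside that class our theorem does not subsume that of \cite{tan21}. All our results concern exact posteriors and one query at a time.

\appendix

\section{Proofs of convergence}

Let $\PP_\theta$ be the law of the data under $\theta$, let $\PP_r=\PP_{\theta_r}$, and let $\PP_\pi$ be the joint law when $\theta\sim\pi$. On histories of $\PP_\pi$-probability zero, define the learner arbitrarily.

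Under $\PP_r$, give each input its own i.i.d.\ stream of labels, which the learner reads in order. Let $\hat p_{x,j}$ be the empirical distribution of the first $j$ labels at $x$, and let $N_x$ be the number read so far. Put $\ell_j=\log(j+16)$ and
\[
\Omega_A=\big\{\,j\,|\hat p_{x,j}-\theta_r(\cdot|x)|^2\le A\log\ell_j\ \text{ for all }x\text{ and all }j\ge1\big\}.
\]
By the law of the iterated logarithm, $\PP_r(\Omega_A)\to1$ as $A\to\infty$.

\subsection{Proof of Lemma~\ref{lem:chosen}}

For BALD, Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give $V_x/2\le I_x\le V_x/\kappa$ at every input. This proves the claim.

For BEMPS, fix an input $x'$. Let $p=q(\cdot|x')$, let $\Sigma$ be the posterior covariance matrix of $\theta(\cdot|x')$, and put $F(h)=B(p+h,p)$. The function $F$ is convex and non-negative, with $F(0)=0$. Updates of $p$ have mean zero, so the bracket at $x'$ in \eqref{eq:acq} is the expected value of $F$ at the update.

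A label $y$ at $x'$ itself moves $p$ by $h_y=\Sigma e_y/p_y$, where $e_y$ is a coordinate vector. Put $D_{x'}=\sum_yp_yF(h_y)$. Then $P(x')D_{x'}\le\Delta^*$. Some $y$ has $|h_y|\ge\Sigma_{yy}\ge V_{x'}/K$, so $D_{x'}\ge cV_{x'}^k$. Maximising over $x'$ gives $\Delta^*\ge cV^k$.

The rows of $\Sigma$ sum to zero, so every $\zeta\in\mathbb R^K$ satisfies
\[
\Sigma\zeta=\sum_y\big(\zeta_y-\min_{y'}\zeta_{y'}\big)\,p_y\,h_y .
\]
The coefficient of $h_y$ lies in $[0,2|\zeta|p_y]$. If $|\zeta|\le\frac12$, the right side is a convex combination of $0$ and the $h_y$. Hence
\begin{equation}\label{eq:dom}
F(\Sigma\zeta)\le2|\zeta|D_{x'}\le2|\zeta|\,\Delta^*/P(x')\qquad(|\zeta|\le\tfrac12).
\end{equation}

Now let $x$ be the chosen input. If $V_x=0$ then $\Delta^*=0$, so assume $V_x>0$. A label $y$ at $x$ moves $p$ by
\[
h=\Cov\big(\theta(\cdot|x'),\theta(y|x)\big)/q(y|x).
\]
By Cauchy--Schwarz, the component of $h$ along a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$ is at most $\sqrt{\lambda V_x}/\kappa$ in absolute value. Put $M=16K|X|^2/\kappa^2$. Write $h=h'+h''$, where $h'$ collects the eigenvalues above $MV_x$. Then
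\[
h'=\Sigma\zeta\quad\text{with}\quad|\zeta|\le\frac{\sqrt{K/M}}{\kappa}=\frac1{4|X|},\qquad\qquad|h''|\le\frac{\sqrt{KM}}{\kappa}\,V_x .
\]
Both parts have zero sum. If $V_x$ is below a suitable constant, the entries of $p+2h''$ are at least $\kappa/2$. Convexity, \eqref{eq:dom} and the type of the score then give
\[
F(h)\le\tfrac12F(2h')+\tfrac12F(2h'')\le\frac{\Delta^*}{2|X|P(x')}+CV_x^s .
\]
Averaging over $y$ and $x'$ yields $\Delta^*=\Delta(x)\le\Delta^*/2+CV_x^s$, as required. If $V_x$ exceeds that constant, the bound holds because $\Delta^*$ is bounded. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that the posterior concentrates somewhere, and then that it does so near $\theta_r$.

\begin{lemma}[Time to concentrate]\label{lem:settle}
Suppose the index is $\tau$, and fix $\eta\in(0,1)$. Let $v=n^{-\tau(1-\eta)}$, and let $T$ be the first time at which $V\le v$. Then $\PP_\pi(T>n)\le\exp(-n^{\eta/2})$ for all large $n$.
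\end{lemma}

\begin{proof}
\emph{BALD and scores of type $(s,k)$.} Pinsker's inequality gives $I_x\ge V_x/2$ in every model. The chosen input therefore has $I_x\ge cV^{1/\tau}$, directly for BALD and by Lemma~\ref{lem:chosen} for BEMPS. So every query before time $T$ has $I_x\ge cn^{\eta-1}$.

Round the entries of a table up to multiples of $1/(Kn)$ and renormalise. This gives at most $n^C$ tables $\theta'$, and every $\theta$ satisfies $\theta\le(1+1/n)\theta'$ entrywise for one of them. From any history, the law of the next $j\le n$ labels under $\theta$ is thus at most $en^C$ times the uniform mixture of their laws under the rounded tables. Mutual information is at most the mean KL divergence to any fixed law. Hence these labels carry at most $C\log n$ information about $\theta$.

By the chain rule, that information is the conditional expectation of the sum of the next $j$ values of $I_x$. Take $j=\lceil C'n^{1-\eta}\log n\rceil$ with $C'$ large. Markov's inequality gives $\PP_\pi(T>i+j\mid L_i)\le\frac12$ for every $i$. Therefore $\PP_\pi(T>n)\le2^{-\lfloor n/j\rfloor}$, which suffices.

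\emph{CoreMSE and CoreLog without positivity.} Let
\[
Q=\sum_xP(x)\Big(\E\big[G(\theta(\cdot|x))\mid L\big]-G(q(\cdot|x))\Big).
\]
Then $\Delta(x)$ is the expected decrease of $Q$, and $cV\le Q\le C$. We claim that $\Delta^*\ge cQ^2$. At an input $x$, write $q_y$ and $\sigma_y^2$ for the posterior mean and variance of $\theta(y|x)$, omitting classes with $q_y=0$.

For CoreMSE, the bracket at $x'=x$ in \eqref{eq:acq} is at least $\sum_y\sigma_y^4/q_y\ge V_x^2/K$. Since $Q\le V$, the claim follows.

For CoreLog, that bracket is the mutual information between two labels at $x$. KL divergence dominates squared Hellinger distance. Keeping only the outcomes on which the two labels agree, the bracket is at least $\sum_yd_y^2$, where $d_y=(q_y^2+\sigma_y^2)^{1/2}-q_y$. Jensen's inequality gives
\begin{equation}\label{eq:info}
I_x\le\sum_yq_y\log\frac{q_y^2+\sigma_y^2}{q_y^2}\le2\sum_yd_y .
\end{equation}
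Hence $\Delta(x)\ge P(x)I_x^2/(4K)$. Since $Q=\sum_xP(x)I_x$, the claim follows again.

Before time $T$, each query thus multiplies $Q$ by at most $1-cv$ in conditional expectation. So $cv\,\PP_\pi(T>n)\le\E[Q(L_n)1_{T>n}]\le Ce^{-cnv}$, and here $nv=n^\eta$.
\end{proof}

To prove the theorem, fix $0<\gamma<\gamma_*$ and choose $\eta\in(0,1)$ with $(\beta+3)\eta<2(\gamma_*-\gamma)$. Note that $\gamma_*\le\frac12$. Let $n$ run through the large powers of two, take $v$ and $T$ from Lemma~\ref{lem:settle}, and put
\[
\rho=n^{-\gamma},\qquad\mathcal N=\mathcal N\big((2n)^{-1/2}\big),\qquad z_n=n^{-\tau\beta/2+(\beta+1)\eta}.
\]
By the definition of $\alpha$, we have $\pi(\mathcal N)\ge n^{-\alpha/2-\eta}$.

\paragraph{Change of measure.}
Let $\theta\in\mathcal N$. Conditioning on one label at a time, the ratio $\PP_r(L_{2n})/\PP_\theta(L_{2n})$ has second moment at most $(1+\frac1{2n})^{2n}\le e$ under $\PP_\theta$. So every event $E$ determined by $L_{2n}$ satisfies
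\begin{equation}\label{eq:change}
\PP_r(E)^2\le e\,\PP_\theta(E).
\end{equation}
Integrating gives $\PP_r(E)^2\le e\,\PP_\pi(E)/\pi(\mathcal N)$. In particular, the posterior is well defined $\PP_r$-almost surely. By Lemma~\ref{lem:settle} and Borel--Cantelli, $T\le n$ for all large $n$, $\PP_r$-almost surely.

\paragraph{The marginal likelihood at time $T$.}
Let $Z_i=\PP_\pi(L_i)/\PP_r(L_i)$, with $Z_i=\infty$ if the denominator vanishes. Define $H=\{T\le n,\ Z_T\le z_n\}$. Summing over stopped histories gives $\PP_\pi(H)\le z_n$.

We show that $H$ holds for all large $n$, $\PP_r$-almost surely. Labels of true probability zero almost surely never occur. On $\Omega_A$, for every $\theta$ and $i\le n$, we therefore have
\[
\frac{\PP_\theta(L_i)}{\PP_r(L_i)}\le\exp\sum_xN_x\,\mathrm{KL}\big(\hat p_{x,N_x}\,\|\,\theta_r(\cdot|x)\big)\le\ell_n^{CA}.
\]
Let $q_T$ be the posterior mean at time $T$. The ball of radius $\sqrt{2v}$ about $q_T$ has posterior mass at least $\frac12$ and prior mass at most $v^{\beta/2-o(1)}$. When $T\le n$, Bayes' formula gives $Z_T\le2\ell_n^{CA}v^{\beta/2-o(1)}$, which is at most $z_n$ for large $n$. Now let $A\to\infty$.

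\paragraph{Location of the posterior.}
Work under $\PP_\pi$, and put $W=1_H|\theta-q_T|^2$. Since $H$ is determined at time $T$, we have $\E W\le vz_n$. On $H$, Minkowski's inequality gives
\[
r_i(\theta)\le\sqrt W+\sqrt{\E[W\mid L_i]}\qquad(i\ge n).
\]
Let $R(\theta)=\max_{n\le i\le2n}r_i(\theta)$. Markov's inequality for $W$ and Doob's maximal inequality for $\E[W\mid L_i]$ yield
\[
\int\PP_\theta\big(H,\ R(\theta)>2\rho\big)\,\pi(d\theta)\le2vz_n/\rho^2 .
\]
Put $E=H\cap\{R(\theta_r)>3\rho\}$. The function $R$ is 1-Lipschitz, and $|\theta-\theta_r|\le\rho$ on $\mathcal N$. So $E$ implies $R(\theta)>2\rho$ for every $\theta\in\mathcal N$. By \eqref{eq:change},
\[
\PP_r(E)^2\le\frac{2e\,vz_n}{\rho^2\,\pi(\mathcal N)}\le2e\,n^{-2(\gamma_*-\gamma)+(\beta+3)\eta}.
\]
Thus $\PP_r(E)$ is summable over powers of two. Since $H$ eventually holds, almost surely $R(\theta_r)\le3n^{-\gamma}$ for all large such $n$. Letting $\gamma\uparrow\gamma_*$ along a sequence proves the rate.

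Finally, $V\le r_n^2\to0$. For BALD and CoreLog, the acquisition values vanish by \eqref{eq:info} and $d_y\le\sigma_y$. For CoreMSE, $\Delta^*\le Q\le V$. For a score of type $(s,k)$, $\Delta^*\le CV^s$. \qed

\section{Proofs for the counterexamples}

We work on $\Omega_A$, with $A$ fixed and large. At time $n$, write $a\lesssim b$ if $a\le\ell_n^Cb$, where $C$ does not depend on $n$, on $\delta\le\frac12$, or on the label streams in $\Omega_A$. For matrices this refers to the positive semidefinite order. Write $a\approx b$ if both directions hold. Put $\bar n=n+1$ and $J_x=1+N_x$. In Models A and B, $w$ denotes the posterior weight of the true component. The law of the streams does not depend on $\delta$, so we may choose $\delta$ after $A$.

\begin{lemma}[Scale of the posterior]\label{lem:scale}
Let $u$ range over a cube centred at zero, and let $\omega\neq0$. Consider a positive family whose label distribution at each queried input $x$ is $\theta_r(\cdot|x)+(f_x\cdot u)\omega$. Put $J=\mathrm{Id}+\sum_xN_xf_xf_x^\top$. Then the likelihood ratio $\Lambda(u)$ to the truth satisfies
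\begin{equation}\label{eq:lik}
e^{-Cu^\top Ju}\lesssim\Lambda(u)\lesssim e^{-cu^\top Ju}.
\end{equation}
Suppose the prior $\mu$ is uniform, in which case set $\lambda=1$, or that $u$ is scalar and $\mu=\mu_\lambda$. Then
\[
\int\Lambda\,d\mu\approx(\det J)^{-\lambda/2},\qquad J^{-1}\lesssim\Cov(u\mid L_n)\preceq\E[uu^\top\mid L_n]\lesssim J^{-1}.
\]
\end{lemma}

\begin{proof}
Put $t=f_x\cdot u$, $p=\theta_r(\cdot|x)$ and $p'=p+t\omega$. Input $x$ contributes
\[
-N_x\mathrm{KL}(p\|p')+N_x(\hat p_{x,N_x}-p)\cdot\log(p'/p)
\]
to $\log\Lambda$. The divergence lies between $ct^2$ and $Ct^2$. The second term is at most $C|t|\sqrt{N_x\log\ell_n}\le cN_xt^2/2+C'\log\ell_n$ in absolute value. Since $u$ is bounded, this proves \eqref{eq:lik}.

Substitute $u=J^{-1/2}\tilde u$. The prior becomes $(\det J)^{-\lambda/2}$ times a fixed density, restricted to a domain that contains a fixed ball. By \eqref{eq:lik}, $\Lambda\gtrsim1$ on that ball and $\Lambda\lesssim e^{-c|\tilde u|^2}$ everywhere. Integration gives the remaining claims.
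\end{proof}

Within each component of our models, the prior and the likelihood factorise. We apply the lemma to each factor, setting the other coordinates to their true values.

\subsection{Proof of Theorem~\ref{thm:char}}

Condition (b) gives type $(2,2)$, so (c) follows from Theorem~\ref{thm:main} with $\alpha=\beta=d$. Clearly (c) implies (a). Suppose (b) fails, and take Model~A. It suffices to show that, for small $\delta$, on $\Omega_A$ the input $x_*$ is never queried and $w\to0$.

\paragraph{Acquisition values under the decoy.}
Suppose $x_*$ has not been queried. Let $\Delta^0$ be \eqref{eq:acq} computed from the posterior conditioned on the decoy. Then $\Delta^0(x_*)=0$. In a positive model, \eqref{eq:acq} is a Lipschitz function of the first two posterior moments of $\theta$, so
\begin{equation}\label{eq:perturb}
|\Delta(x)-\Delta^0(x)|\le Cw\qquad\text{for all }x.
\end{equation}

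In a given block, write $N_i=N_{a_i}$ and $J_0=\sum_iN_if_if_i^\top$. Let $\Sigma$ be the decoy posterior covariance of $(u_1,u_2)$. By Lemma~\ref{lem:scale}, $\Sigma\approx(\mathrm{Id}+J_0)^{-1}$. Under the decoy, a label $y$ at $a_i$ moves the prediction at $a_j$ in the same block by $\omega\,\omega_y\,f_j^\top\Sigma f_i/q(y|a_i)$, and it moves no other prediction. We have $\sum_jf_jf_j^\top=\frac32\mathrm{Id}$. For small $\epsilon_0$, Taylor's theorem therefore gives a constant $\kappa_0>0$ with
\begin{equation}\label{eq:gain}
0.99\,\kappa_0|\Sigma f_i|^2\le\Delta^0(a_i)\le1.01\,\kappa_0|\Sigma f_i|^2 .
\end{equation}
In particular, $\max\Delta^0\gtrsim\bar n^{-2}$.

A label at $b$ moves only the prediction at $b$. That prediction is at distance $\lesssim J_b^{-1/2}$ from $z$, and it moves by $\lesssim J_b^{-1}$ in direction $\omega$. Since $\partial_\omega^2G(z+t\omega)=O(|t|)$, we get $\Delta^0(b)\lesssim J_b^{-5/2}$.

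\paragraph{Query counts.}
Call a query $x$ \emph{faithful} if $\Delta^0(x)\ge0.99\max\Delta^0$. A faithful query is never $x_*$. We claim that if the first $n$ queries are faithful, then in every block
\begin{equation}\label{eq:counts}
J_b\lesssim\bar n^{4/5},\qquad J_{a_i}\gtrsim\bar n\quad(i=1,2,3).
\end{equation}
It is enough to treat large $n$. At the last query of $b$, if there is one, faithfulness gives $J_b^{-5/2}\gtrsim\bar n^{-2}$. This is the first bound.

It follows that some input $a_i$ has been queried at least $cn$ times. Consider the last time it was chosen. By \eqref{eq:gain} and faithfulness, the covariances $\Sigma'$ of all the blocks at that time satisfy, in operator norm,
\[
c\max\|\Sigma'\|^2\le|\Sigma f_i|^2\le\|\Sigma\|\,f_i^\top\Sigma f_i\lesssim\|\Sigma\|/n .
\]
Hence $\max\|\Sigma'\|\lesssim1/n$. By Lemma~\ref{lem:scale}, $J_0\gtrsim n\,\mathrm{Id}$ in every block at that time, and so also at time $n$.

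This bound justifies a Laplace approximation. Write $u=(u_1,u_2)$ and $\iota=\sum_y\omega_y^2/z_0(y)$. On the disc $|u|\le n^{-2/5}$, Taylor expansion gives
\[
\log\Lambda(u)=S\cdot u-\tfrac\iota2\,u^\top J_0u+O\big(n|u|^3+\sqrt{n\log\ell_n}\,|u|^2\big),\qquad|S|\lesssim\sqrt n,
\]
and the remainder is $o(1)$. Outside the disc, the mass and second moments of both $\Lambda$ and its Gaussian approximation are $O(\exp(-n^{1/6}))$, by \eqref{eq:lik} and $J_0\gtrsim n\,\mathrm{Id}$. Their total masses are $\gtrsim1/n$. Therefore
\[
\|\Sigma-(\iota J_0)^{-1}\|=o(\|J_0^{-1}\|),
\]
uniformly over faithful histories in $\Omega_A$.

For $\{i,j,l\}=\{1,2,3\}$, the formula for a $2\times2$ inverse gives
\[
|J_0^{-1}f_i|^2=\frac{3\,|N_jf_j-N_lf_l|^2}{4(\det J_0)^2}=\frac{3F_i}{4(\det J_0)^2},\qquad F_i=N_j^2+N_jN_l+N_l^2 .
\]
With $N=N_1+N_2+N_3$, we have $F_j-F_i=(N_i-N_j)N$ and $F_j\le N^2$. By \eqref{eq:gain}, after some fixed time a faithful query of $a_i$ requires $F_i\ge0.9\max_jF_j$. It thus requires $N_i\le N_j+N/10$ for every $j$.

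Applying this at the last query of each $a_i$ gives $N_i\le N_j+N/10+C$ at time $n$. Hence $N\le3N_j+N/5+C$. Since $N=\operatorname{tr}J_0\gtrsim n$, the second bound in \eqref{eq:counts} follows.

\paragraph{Induction.}
Suppose the first $n$ queries are faithful. By Lemma~\ref{lem:scale} and \eqref{eq:counts}, each block contributes a factor $\lesssim\bar n^{-3/2}$ to the marginal likelihood ratio of the true component, and a factor $\gtrsim\bar n^{-7/5}$ to that of the decoy. There are 21 blocks, so
\[
w\lesssim\delta\,\bar n^{-21/10}\lesssim\delta\,\bar n^{-1/10}\max\Delta^0 .
\]
The sequence $\ell_n^C\bar n^{-1/10}$ is bounded. We can therefore fix $\delta$ so small that the error in \eqref{eq:perturb} is at most $0.005\max\Delta^0$ for every $n\ge0$. The next query is then faithful. By induction all queries are faithful, and $w\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

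Take Model~B. In the stream at $b_i$, the number of 3s minus the number of 4s is a lazy symmetric random walk $S_j$. By the reflection principle, the probability that it has no zero in $[2^j,j^32^j]$ is at most $C\,\E|S_{2^j}|/\sqrt{j^32^j}\le Cj^{-3/2}$. This is summable. We may therefore add to $\Omega_A$ the requirement that every zero $\nu\ge0$ of each such walk is followed by another no later than $A(1+\nu)\ell_\nu^3$. We still have $\PP_r(\Omega_A)\to1$.

Suppose $x_*$ is not among the first $n$ queries. We show that, for small $\delta$, it is not the next one.

\paragraph{The inputs $a_i$ are queried often.}
We have $G_k(\langle g,h\rangle)=2|g|^k+2|h|^k$. At $a_i$ the first coordinate lies in $[\frac1{16},\frac3{16}]$, where the curvature is bounded below. Hence
\[
\Delta^*\ge c\Var(\xi_i)^2\gtrsim J_{a_i}^{-2}\ge\bar n^{-2}.
\]
When an input $x\ne x_*$ is chosen, Lemmas~\ref{lem:chosen} and~\ref{lem:scale} give $\Delta^*\le CV_x^2\lesssim J_x^{-2}$, so $J_x\lesssim J_{a_i}$. Applying this at the last query of the most queried input shows that $J_{a_i}\gtrsim\bar n$ for every $i$.

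\paragraph{The inputs $b_i$ are queried rarely.}
When the walk at $b_i$ is at zero, the posterior is invariant under $v_i\mapsto-v_i$. Then $v_i$ has mean zero and is uncorrelated with all other coordinates, so
\[
\Delta(b_i)\le C\Var(v_i)^k\lesssim J_{b_i}^{-k}.
\]
The learner can thus read past a zero $\nu$ only if $1+\nu\lesssim\bar n^{2/k}=\bar n^\tau$. Apply this to the last zero it has passed. The spacing of the zeros gives $J_{b_i}\lesssim\bar n^\tau$.

\paragraph{The input $x_*$ is not chosen.}
The factors for $\xi$ cancel between the two components. Lemma~\ref{lem:scale} and the choice of $\eta$ give, for some $\eta'>0$,
\begin{equation}\label{eq:w}
w\lesssim\delta\,\bar n^{-(\alpha-\eta)/2+\tau(\beta-\eta)/2}\le\delta\,\bar n^{-\tau-\eta'} .
\end{equation}
For small $\delta$ we thus have $w\le\frac12$. A label at $x_*$ changes only the weights of the components, and it leaves the true component with weight at most $2w$. It has no effect on $\xi$. The means of $t$ and $u_i$ are $O(w)$ both before and after the label, so they contribute at most $Cw^k$ to $\Delta(x_*)$.

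The mean of $v_i$ moves by $\lesssim wJ_{b_i}^{-1/2}$, while $\Var(v_i)\gtrsim J_{b_i}^{-1}$. The update at $b_i$ therefore has the form $\Sigma\zeta$ in \eqref{eq:dom}, with $|\zeta|\lesssim w\bar n^{\tau/2}$. For small $\delta$ this is at most $\frac12$, so \eqref{eq:dom} applies. Using \eqref{eq:w}, $k\tau=2$ and $\Delta^*\gtrsim\bar n^{-2}$, we obtain
\[
\Delta(x_*)\lesssim w^k+w\bar n^{\tau/2}\Delta^*\lesssim\delta\,\bar n^{-\eta'}\Delta^* .
\]
For one sufficiently small $\delta$, this gives $\Delta(x_*)<\Delta^*$ for all $n$. By induction $x_*$ is never queried, and $w\to0$ by \eqref{eq:w}.

Finally, let $\tau=1$ and consider BALD or any score of type $(2,2)$. By Lemma~\ref{lem:chosen}, the chosen input has $V_x\ge cV\gtrsim1/J_{a_i}$. This gives $J_{a_i}\gtrsim\bar n$ as before. Trivially $J_{b_i}\le\bar n$, so \eqref{eq:w} holds. Since $V_{x_*}\le w$ and $V\gtrsim1/\bar n$, the same lemma excludes $x_*$ when $\delta$ is small. \qed

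\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

Take Model~C, and put $g=\alpha-\beta\in(0,2)$. The largest prior mass of a ball of radius $\epsilon$ has order $\epsilon^\beta$, and $\pi(\mathcal N(\epsilon))\ge c\epsilon^\alpha$. For $\epsilon=n_j^{-1/2}$ and large $j$, the set $\mathcal N(\epsilon)$ misses decoys $1,\dots,j$. The later decoys contribute at most $C\epsilon^{2+\beta}\le C\epsilon^\alpha$. So the dimensions are exactly $\alpha$ and $\beta$.

Fix a large $j$, put $n=n_j$, and let $\lesssim$ hide powers of $\ell_n$. At any time up to $n$, put $J=1+\sum_iN_{a_i}$. Lemma~\ref{lem:scale} applies in each component, so $V_{a_i}\approx1/J_{a_i}$. The chosen input has $V_x\ge cV$. Applying this at the last query of the most queried $a_i$ gives $J_{a_i}\approx J$ for all $i$.

Let $h=\lceil\log^3n\rceil$, and suppose $N_{x_*}\le h$. Decoy $j$ has prior weight $\gtrsim1$. Its likelihood ratio at $x_*$ is also $\gtrsim1$, by \eqref{eq:lik} and $ht_j^2\le1$. For earlier decoys, $t^2\ge t_{j-1}^2\ge c/\log n$. Later decoys have total prior weight at most $2/n$. Comparing each component with decoy $j$ by Lemma~\ref{lem:scale} gives
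\begin{equation}\label{eq:C}
\pi(t>t_j\mid L)\lesssim e^{-cN_{x_*}/\log n},\qquad\pi(t<t_j\mid L)\lesssim n^{-1}+J^{-g/2}\lesssim J^{-g/2}.
\end{equation}
If $N_{x_*}=h$, then $2\gamma_*=1-g/2$ and $J\le n+1$ imply
\[
V_{x_*}\le2\,\E[(t-t_j)^2\mid L]\lesssim e^{-c\log^2n}+t_j^2J^{-g/2}\lesssim e^{-2\sqrt{\log n}}/J .
\]
But $V\gtrsim1/J$, and $e^{-2\sqrt{\log n}}$ decays faster than every power of $\ell_n$. For large $j$, Lemma~\ref{lem:chosen} therefore forbids another query of $x_*$ before time $n$.

So at time $n$ we have $N_{x_*}\le h$ and $J\ge n/2$. By \eqref{eq:C}, the posterior probability of $t\ge t_j$ tends to one. Hence $r_{n_j}\ge ct_j=n_j^{-\gamma_*-o(1)}$ for all large $j$. This holds on every $\Omega_A$, and therefore almost surely. \qed

\end{document}
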